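\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Identifying Switching Dynamical Systems through\\ Arbitrary Finite-to-One Emissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence model with hidden regimes can be interpreted only if the data determine its latent dynamics. Existing guarantees for switching dynamical systems with non-linear Gaussian transitions assume analytic transitions and an emission that is piecewise linear or smooth and is invertible on at least part of its range. We remove all three requirements. The emission may be any Borel map with finite fibres, and the transition means and covariances need only be Borel. Under three conditions on the dynamics, which hold generically for every fixed emission, we determine all models that generate the same law of $T\ge3$ observations. The latent dimension is identified, and the emission is identified up to an affine map. The prior is identified up to the same map if and only if the emission has no affine symmetry. When the switching is connected, the prior is identified even for symmetric emissions, among models with the fewest regimes. None of the three conditions can be deleted, and two observations are too few. We extend the result to recurrent switching and to neural emissions whose Jacobian has full column rank on just one open set.
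\end{abstract}

\section{Introduction}

A switching dynamical system (SDS) explains a time series by a hidden regime, a hidden continuous state whose dynamics depend on the regime, and an emission that maps the state to the observation. These models extend the Markov switching models of econometrics \citep{hamilton1989}. With flexible transitions and emissions they are used to segment high-dimensional sequences \citep{linderman2017,dong2020}.

Conclusions about the hidden dynamics are justified only if the model is identifiable, and non-linear latent variable models in general are not \citep{hyvarinen1999}. \citet{br2024} proved that an SDS is identifiable up to affine transformations when its Gaussian transitions have analytic moments and its emission is piecewise linear and (weakly) injective. Later work allows several lags \citep{br2026a}, or recurrent switching with a diffeomorphic emission \citep{br2026b}. In all these results the state can be read off the noiseless observation, at least on an open set. This excludes a sensor as simple as $z\mapsto|z|$, and \citet[Section~3.3]{br2024} single out injectivity as an open limitation of the field. \citet{wu2026} has since removed it for static Gaussian mixtures with piecewise affine emissions.

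We study SDSs in which every observation may have several preimages and the emission has no regularity beyond measurability. Two discrete variables are then hidden at each step: the regime, and the preimage that the state occupies. The temporal structure tells them apart, because the preimage that one transition enters is the one that the next transition leaves. Our contributions are the following.
\begin{itemize}[itemsep=1pt]
\item We find the exact observational equivalence class of an SDS with a finite-to-one Borel emission, Borel transition moments and an arbitrary switching law. This gives a necessary and sufficient condition for identifiability (Theorem~\ref{thm:main}). Our three assumptions concern only the data-generating model. The competing model may have any latent dimension and any number of regimes.
\item We show that the assumptions hold for almost all dynamics, whatever the emission (Proposition~\ref{prop:generic}). None of them can be deleted, and the sequence length $T=3$ is optimal (Proposition~\ref{prop:sharp}).
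\item We extend the analysis to emissions with finite fibres over only part of their range, which covers standard neural decoders, and to recurrent switching (Section~\ref{sec:ext}).
\end{itemize}

\section{Background}

\subsection{Emissions in Identifiable Latent Variable Models}

\citet{kivva2022} identify a Gaussian mixture prior from its image under a piecewise linear map that is \emph{weakly injective}. This requires, in particular, a ball of observations that have one preimage each. We allow finitely many. Unless another measure is named, ``null'' and ``a.e.'' refer to Lebesgue measure.

\begin{definition}\label{def:finite}
A Borel map $f:\R^m\to\R^n$ is \emph{finite-to-one over} a Borel set $B\subset\R^n$ if there is a Borel set $Z\subset f^{-1}(B)$ of positive measure such that $f^{-1}(B)\setminus Z$ is null and $Z\cap f^{-1}(y)$ is finite for every $y$. We fix such a set $Z$, and write $\tilde z\sim z$ if $z,\tilde z\in Z$ and $f(\tilde z)=f(z)$. If $B=\R^n$, we call $f$ \emph{finite-to-one}.
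\end{definition}

The sizes of the fibres need not be bounded. Let $\Aff$ denote the group of invertible affine maps of $\R^m$.

\begin{definition}\label{def:sym}
A map $\gamma\in\Aff$ is a \emph{symmetry} of $f$ if $f\circ\gamma=f$ a.e.\ on $Z$. It is a \emph{partial symmetry} if this holds on a subset of $Z$ of positive measure. We write $S_f$ for the set of symmetries and $G_f$ for the group generated by the partial symmetries.
\end{definition}

By Lemma~\ref{lem:sym}, $S_f$ is a finite group and $G_f$ is countable. Both are trivial if $f$ is injective. For $f(z)=|z|$ we have $S_f=\{\pm\id\}$. The map $f(z)=\max(z,-2z)$ is also two-to-one away from the origin, but $S_f=\{\id\}$.

\subsection{Switching Dynamical Systems}

An SDS is a pair $(p,f)$. The prior $p$ is a Markov switching model on $(\R^m)^T$,
\begin{equation}\label{eq:prior}
p(z_{1:T})=\sum_{s}c_s\,\nu_{s_1}(z_1)\prod_{t=2}^T P_{s_t}(z_t\mid z_{t-1}),
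\qquad P_k(\cdot\mid z)=\N\big(m_k(z),\Sigma_k(z)\big).
\end{equation}
The sum runs over paths $s=s_{1:T}$. Here $s_1$ indexes finitely many non-degenerate Gaussian densities $\nu_{s_1}$, and $s_2,\dots,s_T\in\{1,\dots,K\}$ are the regimes. The moments $m_k$ and $\Sigma_k\succ0$ are Borel functions, and we put $\Lambda_k=\Sigma_k^{-1}$.

The switching law $(c_s)$ need not be Markov or stationary. A path is \emph{admissible} if $c_s>0$. We assume of every model that each regime occurs at some time $t\ge3$ in some admissible path. The observations are
\begin{equation}\label{eq:obs}
x_t=f(z_t)+\epsilon_t,
\end{equation}
where the $\epsilon_t$ are i.i.d.\ Gaussian (possibly zero) and independent of the states. As in \citet{br2024}, their law is known. Two SDSs are \emph{equivalent} if they give the same law of $x_{1:T}$. For $h\in\Aff$ we write $h_\#p$ for the law of $(h(z_1),\dots,h(z_T))$, which again has the form~\eqref{eq:prior}.

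\citet{br2024} assume (a1) distinct components and (a2) analytic moments. Their Theorem~3.2 recovers the components of~\eqref{eq:prior} from $p$, up to permutation. Their Theorem~3.5 treats piecewise linear emissions. It recovers $p$ up to $\Aff$ if the emission is weakly injective, and also $f$ if the emission is continuous and injective. This is the theorem that we improve.

\section{Identifiability Theory for Finite-to-One Emissions}

\subsection{The Equivalence Class of an SDS}

\begin{definition}
An SDS $(p,f)$ is \emph{identifiable up to affine transformations} in a class of SDSs if every equivalent member $(p',f')$ of the class has latent dimension $m$ and satisfies $p'=h_\#p$ and $f=f'\circ h$ a.e., for some $h\in\Aff$.
\end{definition}

Applying a symmetry of $f$ to one state $z_t$ does not change the observations. For a law $q$ on $(\R^m)^T$ we therefore define its average
\[
\overline q=|S_f|^{-T}\sum_{\gamma_1,\dots,\gamma_T\in S_f}(\gamma_1\times\dots\times\gamma_T)_\#\,q .
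\]
The \emph{switching graph} of $p$ is the bipartite graph on two copies of $\{1,\dots,K\}$ that joins $l$ on the left to $k$ on the right if $(s_{t-1},s_t)=(l,k)$ for some admissible $s$ and some $t\ge3$. It is connected if all paths are admissible. It is also connected for a stationary irreducible Markov chain whose transition matrix has a positive diagonal.

\begin{theorem}\label{thm:main}
Let $T\ge3$, and let $(p,f)$ be an SDS with a finite-to-one emission that satisfies the following.
\begin{itemize}[itemsep=1pt]
\item[(c1)] Unique indexing along fibres: for a.e.\ $z\in Z$, if $P_l(\cdot\mid\tilde z)=\gamma_\#P_k(\cdot\mid z)$ with $\tilde z\sim z$ and $\gamma\in G_f$, then $l=k$, $\tilde z=z$ and $\gamma=\id$.
\item[(c2)] Variability: if $a^\top\Lambda_k(z)m_k(z)+\tr(C\Lambda_k(z))$ is constant on a set of positive measure, for a regime $k$, a vector $a$ and a matrix $C$, then $a=0$.
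\item[(c3)] One distinctive regime: there is a regime $k_*$ such that, for each $l\ne k_*$ and $\gamma\in\Aff$, we have $P_l(\cdot\mid z)\ne\gamma_\#P_{k_*}(\cdot\mid z)$ for a.e.\ $z$.
\end{itemize}
Consider the class of all SDSs $(p',f')$ with a finite-to-one emission, any latent dimension $m'$ and any number $K'$ of regimes. Then:
\begin{itemize}[itemsep=1pt]
\item[(i)] $(p',f')$ is equivalent to $(p,f)$ if and only if $m'=m$ and there is $h\in\Aff$ with
\[
f=f'\circ h\ \text{ a.e.}\qquad\text{and}\qquad \overline{h^{-1}_\#p'}=\overline p .
\]
\item[(ii)] $(p,f)$ is identifiable up to affine transformations in this class if and only if $S_f=\{\id\}$.
\item[(iii)] Every equivalent model has $K'\ge K$. If the switching graph of $p$ is connected, then $(p,f)$ is identifiable up to affine transformations among the models with $K'\le K$, whatever $S_f$ is.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It has four stages.
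\begin{itemize}[itemsep=1pt]
\item[(1)] We cut the observation space into countably many cells. Over each cell the inverse branches of both emissions become analytic functions of an auxiliary parameter.
\item[(2)] The density of the noiseless observations is a finite sum over sequences of branches and regimes. Each transition contributes the exponential of a finite-rank kernel. A linear independence result for such exponentials (Lemma~\ref{lem:exp}) forces the transitions of the two models to match through affine maps.
\item[(3)] By backward induction on time, the matching respects consecutive transitions.
\item[(4)] This consistency, with (c1)--(c3), glues the local affine maps into one global map and reduces the remaining freedom to $S_f$.
\end{itemize}

For injective $f$, assumption (c1) says that different regimes have different transitions at a.e.\ state, which follows from (a1)--(a2). For constant covariances, (c2) says that no $m_k$ maps a set of positive measure into a hyperplane. This holds for an analytic mean whose Jacobian is invertible at one point, and for a ReLU network whose linear pieces are invertible. Assumption (c3) is empty if $K=1$. All three are generic, and no genericity is asked of the emission.

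\begin{proposition}\label{prop:generic}
Fix any $f$ that is finite-to-one over some set $B$, any Borel maps $\psi_k:\R^m\to\R^m$, and any Borel covariances $\Sigma_k$. Let $m_k=\psi_k+\pi_k$, where the $\pi_k$ are polynomial maps of degree at most $d$. Suppose that $d\ge1$ if the covariances are constant, and that $d\ge m(m+3)/2$ otherwise. Then (c1)--(c3) hold for a.e.\ choice of the coefficients of $\pi_1,\dots,\pi_K$.
\end{proposition}

The proof is in Appendix~\ref{app:generic}. With $\psi_k=0$ and $d=1$, it shows that Theorem~\ref{thm:main} applies to almost every switching linear system observed through any given finite-to-one map.

\paragraph{Remark.}
The theorem identifies the law of the latent trajectory and the emission. A single state cannot be recovered when $f$ is not injective. With Borel moments the regime labels need not be identifiable either: under i.i.d.\ uniform switching, two labels can be exchanged on part of the state space. If both priors satisfy (a1)--(a2) and all paths are admissible, Theorem~3.2 of \citet{br2024} applies to $p'=h_\#p$ and identifies the regimes and the switching law up to permutation.

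\subsection{Neural Emissions and Recurrent Switching}\label{sec:ext}

A ReLU network may collapse whole regions of the latent space. If the moments are analytic, finite fibres over part of the range are enough. The results of this section are proved in Appendix~\ref{app:ext}.

\begin{theorem}\label{thm:local}
Let $T\ge3$, and let $(p,f)$ and $(p',f')$ be equivalent SDSs with analytic moments. Suppose that $f$ and $f'$ are finite-to-one over the same set $B$ and that $(p,f)$ satisfies (c1)--(c3). Then $m'=m$ and $K'\ge K$, and there is $h\in\Aff$ with $f=f'\circ h$ a.e.\ on $Z$ and $\overline{h^{-1}_\#p'}=\overline p$. If $S_f=\{\id\}$, or if $K'\le K$ and the switching graph of $p$ is connected, then $h$ can be chosen so that $p'=h_\#p$.
\end{theorem}

By a \emph{network} we mean a finite composition of affine maps and coordinatewise ReLU, Leaky ReLU, ELU, SoftPlus, sigmoid, tanh or SiLU activations.

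\begin{corollary}\label{cor:net}
Let $f$ be a network whose Jacobian has rank $m$ on a non-empty open set. The set $Z$ of points with a finite fibre then has positive measure. Let $T\ge3$, and let $p$ have analytic moments and satisfy (c1)--(c3) with this $Z$. The conclusions of Theorem~\ref{thm:local} hold for every equivalent SDS with analytic moments, a network emission and $m'\le m$.
\end{corollary}

No rank or injectivity constraint is placed on the fitted network.

Next we let the switches depend on the state. A \emph{recurrent} prior has the form~\eqref{eq:prior} with $c_s$ replaced by $p(s_1)\prod_{t\ge2}p(s_t\mid s_{1:t-1},z_{t-1})$. We assume that each factor is a Borel function of $z_{t-1}$ that is either identically zero or everywhere positive, as it is for a softmax. Define the cross-ratio
\[
X_k(z_1,z_2,z_3,z_4)=\frac{P_k(z_3\mid z_1)\,P_k(z_4\mid z_2)}{P_k(z_4\mid z_1)\,P_k(z_3\mid z_2)} .
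\]

\begin{theorem}\label{thm:rec}
Theorem~\ref{thm:main} remains true when both priors may be recurrent, provided that $(p,f)$ also satisfies:
\begin{itemize}
\item[(c4)] For a.e.\ $z_{1:4}\in Z^4$, if $X_l(\tilde z_{1:4})=X_k(z_{1:4})$ with $\tilde z_a\sim z_a$ for $a=1,\dots,4$, then $l=k$ and $\tilde z_{1:4}=z_{1:4}$.
\end{itemize}
In the setting of Proposition~\ref{prop:generic}, (c4) holds for a.e.\ choice of coefficients if the covariances are constant, $d\ge3$, and no non-zero translation is a partial symmetry of $f$.
\end{theorem}

\subsection{On the Identifiability Conditions}

\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:main}(i) becomes false if any one of (c1), (c2), (c3) is deleted. It is also false for $T=2$, even with a single regime.
\end{proposition}

The counterexamples are in Appendix~\ref{app:examples}. \citet{br2024} need neither (c2) nor (c3). The examples show that (c2) cannot be omitted once smooth non-linear emissions are allowed, and that (c3) cannot be omitted once non-injective piecewise linear emissions are allowed. For piecewise linear, weakly injective emissions our proof uses neither condition (see the remark in Appendix~\ref{app:ext}). The closest later results compare with ours as follows.
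\begin{itemize}[itemsep=1pt]
\item \citet{br2026a} allow several lags. They keep analytic moments and a piecewise linear, weakly injective emission.
\item \citet{br2026b} allow recurrent switching and an emission that is a $C^1$ diffeomorphism of the state and the noise. They assume analytic means, constant diagonal covariances, sticky switching and two separation conditions. They ask for variability in only one regime.
\item \citet{tolle2026} obtain affine identifiability for a single regime with constant covariance and an injective $C^1$ emission with a $C^1$ inverse.
\item \citet{wu2026} allows non-injective and discontinuous emissions for a static Gaussian mixture. The emission must be piecewise affine, with invertible pieces and suitable boundaries between their images. Both models must satisfy an ``atom distinctness'' condition.
\end{itemize}
Our results do not cover several lags, noise inside the emission, or the degenerate dynamics that some of these theorems permit. To our knowledge, no earlier result identifies an SDS whose emission is nowhere one-to-one.

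\section{Related Work}

Identifiability of Markov switching models rests on linear independence of mixture components \citep{yakowitz1968,br2024}. \citet{hulsman2026} extend this approach to exponential families with instantaneous effects. In our setting the components are composed with unknown maps that differ between the two models, so a stronger independence result is needed. We obtain it by the elimination argument of classical differential algebra \citep{ax1971,rosenlicht1976}, combined with a valuation.

In non-linear ICA, \citet{khemakhem2020} compare log-density ratios under a variability condition and remove known noise by deconvolution. We use both ideas, and (c2) is a condition of their type. Counting preimages by the total weight of the local mixture goes back to \citet{kivva2022}. Our cells and our matching of transitions parallel the chambers and atoms of \citet{wu2026}, and (c1) is a temporal counterpart of atom distinctness. \citet{ahuja2022} and \citet{xi2023} describe indeterminacies by symmetries, for injective emissions. \citet{chen2024} allow non-invertible mixing in time series when the state is a function of a window of observations. In our model no window determines the state, since every sequence of preimages has positive density.

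\section{Conclusion}

For generic Gaussian switching dynamics, three observations identify a finite-to-one emission up to an affine map. They identify the prior up to the same map and the finite symmetry group of the emission, and nothing more can be recovered. Injectivity, piecewise linearity and analyticity are not needed.

The analysis assumes known observation noise and concerns the exact law of the data. It does not cover emissions whose fibres are almost all infinite, such as smooth maps with $n<m$. Unknown noise, infinite fibres and estimation from finite samples are left open.

\appendix

\section{Linear independence of exponentials}

Let $W$ and $V$ be connected open subsets of Euclidean spaces, and let $\mathcal A$ and $\mathcal B$ be the rings of complex-valued real-analytic functions on them. We identify $\mathcal A\otimes_\C\mathcal B$ with the ring of \emph{finite-rank kernels} $\sum_n a_n(\xi)b_n(v)$ on $W\times V$. A kernel is \emph{separable} if it has the form $a(\xi)+b(v)$.

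A \emph{Nash function} on an open ball is a real-analytic function with a semialgebraic graph. Nash functions are algebraic over the polynomials, and they form a ring that is closed under differentiation \citep[Chapters~2 and~8]{bcr1998}. Part (b) of the next lemma is classical.

\begin{lemma}\label{lem:exp}
Suppose that $\sum_{a=1}^N r_ae^{F_a}=0$ identically. Then every $r_a$ is zero in each of the following cases.
\begin{itemize}[itemsep=1pt]
\item[(a)] All $r_a$ and $F_a$ are finite-rank kernels, and no $F_a-F_b$ with $a\ne b$ is separable.
\item[(b)] All $r_a$ and $F_a$ are Nash functions on a ball, and no $F_a-F_b$ with $a\ne b$ is constant.
\end{itemize}
\end{lemma}

\begin{proof}
Take a counterexample with $N$ minimal. Then $N\ge2$ and all $r_a\ne0$. Apply a coordinate derivative $\partial$ to the relation, and use the original relation to eliminate the first term:
\[
\sum_{a\ge2}\big[r_1(\partial r_a+r_a\partial F_a)-r_a(\partial r_1+r_1\partial F_1)\big]e^{F_a}=0 .
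\]
By minimality every bracket vanishes. With $F=F_2-F_1$ we obtain
\begin{equation}\label{eq:elim}
r_1r_2\,\partial F=r_2\,\partial r_1-r_1\,\partial r_2 .
\end{equation}

(a) Since $F$ is not separable, there is a derivative $\partial$ in a coordinate of $\xi$ for which $r_0:=\partial F$ depends on $v$. Write $r_0=\sum_na_n\otimes b_n$ with linearly independent $a_n$. Some $b_n$, say $b_1$, is not constant. It is therefore transcendental over $\C$ in the fraction field $\mathbb F$ of $\mathcal B$. The valuation at infinity of $\C(b_1)$ extends to $\mathbb F$ \citep[Chapter~XII, \S4]{lang2002}. Let $\mathcal O\supset\C$ be its valuation ring and $\kappa$ its residue field. Then $b_1\notin\mathcal O$.

We work in $\mathcal A\otimes_\C\mathbb F$, where $\partial$ acts on the first factor. For $a=0,1,2$, expand $r_a$ over linearly independent elements of $\mathcal A$, and let $\lambda_a\in\mathbb F$ be a coefficient of least valuation. Then $\hat r_a=r_a/\lambda_a$ lies in $\mathcal A\otimes\mathcal O$ and has a non-zero image in $\mathcal A\otimes\kappa$. Since $b_1\notin\mathcal O$, the element $\lambda_0^{-1}$ lies in the maximal ideal of $\mathcal O$. Equation~\eqref{eq:elim} becomes
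\[
\hat r_0\hat r_1\hat r_2=\lambda_0^{-1}(\hat r_2\,\partial\hat r_1-\hat r_1\,\partial\hat r_2),
\]
so $\hat r_0\hat r_1\hat r_2$ has image zero in $\mathcal A\otimes\kappa$. But a tensor product of two integral domains over an algebraically closed field is an integral domain. This is a contradiction.

(b) Equation~\eqref{eq:elim} holds for every $\partial$, so $e^F$ is a constant multiple of $r_1/r_2$ on a smaller ball. Restrict to a segment of this ball on which $F$ is not constant. There $F$ and $e^F$ are algebraic functions of one variable, so they are algebraically dependent. This gives a non-trivial polynomial relation between $x$ and $e^x$ on an interval, which is impossible.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

To prepare for Theorem~\ref{thm:local}, we assume only that $f$ and $f'$ are finite-to-one over a common set $B$. The hypothesis $B=\R^n$ is used only in the last step.

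\subsection{Preliminaries}

We use the Lusin--Novikov theorem: a Borel subset of a product of Euclidean spaces whose sections are countable has a Borel projection, and it is a countable disjoint union of graphs of Borel maps with Borel domains \citep[Theorem~18.10]{kechris1995}.

\begin{lemma}\label{lem:sym}
$S_f$ is a finite group of volume-preserving maps, and $G_f$ is countable.
\end{lemma}

\begin{proof}
Let $D_\gamma=\{z:\gamma z\sim z\}$. Let $Z_r$ be the set of $z\in Z$ with $\|z\|\le r$ and at most $r$ points $\tilde z\sim z$. Distinct affine maps agree only on a null set. Hence every finite family of distinct $\gamma\in\Aff$ satisfies
\[
\sum_\gamma\Leb(D_\gamma\cap Z_r)\le r\,\Leb(Z_r)<\infty .
\]
A partial symmetry has $\Leb(D_\gamma\cap Z_r)>0$ for some integer $r$, so there are countably many of them. For a symmetry, $Z\setminus D_\gamma$ is null. Thus $|S_f|\le r$ whenever $\Leb(Z_r)>0$, and $S_f$ is closed under composition. So $S_f$ is a finite group, and its elements have determinant $\pm1$.
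\end{proof}

From now on $(p,f)$ satisfies (c1)--(c3) and $(p',f')$ is equivalent to it. We call them the \emph{true} and the \emph{rival} model. The characteristic function of the noise has no zeros, so the noiseless observations $y_t=f(z_t)$ have the same joint law in both models. Let $\rho$ be the law of $y_1$, restricted to $B$. Since $z_1$ has a positive density, a Borel subset of $B$ is $\rho$-null exactly when its preimage under $f$ is null. The same holds for $f'$.

\begin{lemma}\label{lem:cells}
Up to a $\rho$-null set, $B$ is a countable disjoint union of Borel sets $E$ with $\rho(E)>0$, called \emph{cells}, with the following properties.
\begin{itemize}[itemsep=1pt]
\item[(1)] Each model has a finite, non-empty set of \emph{branches} over $E$. For the true model these are Borel maps $g_i:E\to Z$ with $f\circ g_i=\id$, whose images are disjoint and cover $f^{-1}(E)$ up to a null set. There are Borel functions $J_i>0$ with $\Leb(g_i(D))=\int_DJ_i\,d\rho$ for all Borel $D\subset E$. The same holds for the rival.
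\item[(2)] There are an open ball $U$ and a Borel map $E\to U$ through which $g_i$, $J_i$, $m_k\circ g_i$ and $\Sigma_k\circ g_i$ factor as analytic functions on $U$, for all branches and regimes of both models. The $J_i$ are positive and the covariances are positive definite on all of $U$.
\item[(3)] An analytic function on $U$ whose pullback to $E$ vanishes on a set of positive $\rho$-measure vanishes on $U$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply the Lusin--Novikov theorem to $\{(f(z),z):z\in Z\}$ and to the corresponding set for $f'$. Finitely many of the resulting maps are defined at each $y$. Partition $B$ according to which ones. Each such map $g$ is Borel and injective, so $D\mapsto\Leb(g(D))$ is a $\sigma$-finite measure. It is absolutely continuous with respect to $\rho$; let $J$ be its density. Partition further according to which densities vanish, and discard the corresponding maps, whose images are null. Each piece of positive measure keeps at least one map of each model. This gives (1), which passes to Borel subsets of positive measure.

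On one piece, let $\Phi$ be the Borel map into a Euclidean space that lists $g_i$, $\log J_i$, $m_k\circ g_i$ and the matrix logarithms of $\Sigma_k\circ g_i$, for both models. Let $E_0$ be a subset of the piece with positive measure. Among the embedded analytic submanifolds $U$ that are analytically diffeomorphic to an open ball and satisfy $\rho(E_0\cap\Phi^{-1}(U))>0$, choose one of least dimension. Put $E=E_0\cap\Phi^{-1}(U)$ and identify $U$ with the ball. The coordinates of the ambient space are analytic on $U$, which gives (2).

Let $\varphi\ne0$ be analytic on $U$. Each zero of $\varphi$ has finite order, so it lies in $\{\partial^\alpha\varphi=0,\ \nabla\partial^\alpha\varphi\ne0\}$ for some multi-index $\alpha$. The zero set is thus covered by countably many analytic balls of smaller dimension. Minimality gives (3).

We have shown that every subset of positive measure contains a cell. A maximal disjoint family of cells is countable and covers $B$ up to a $\rho$-null set.
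\end{proof}

We use the same symbols for the functions in (2) on $E$ and on $U$. Note that each $g_i(E)$ has positive measure, and that the preimage under $g_i$ of a null set is $\rho$-null.

\subsection{Matching one transition}

An \emph{edge} is a triple $e=(i,k,j)$ from one of the two models: a branch $i$ (the \emph{tail}), a regime $k$ and a branch $j$ (the \emph{head}). Let $u$ and $v$ range over the balls of the cells of $i$ and $j$. Write $N_e(u)$ for the Gaussian with moments $(m_k\circ g_i)(u)$ and $(\Sigma_k\circ g_i)(u)$, and $N_e(u;\cdot)$ for its density. Put $g_e=g_j$, $J_e=J_j$ and
\[
L_e(u,v)=N_e\big(u;g_e(v)\big)\,J_e(v).
\]
Let $\delta_e=1$ for true edges and $\delta_e=-1$ for rival edges.

Two edges $e,\tilde e$ between the same two cells are \emph{matched at $u$} if there is an affine bijection $\gamma$ with $g_{\tilde e}=\gamma\circ g_e$ and $N_{\tilde e}(u)=\gamma_\#N_e(u)$. The map $\gamma$ is determined by the heads, and $J_{\tilde e}=|\det\gamma|\,J_e$. Hence $L_{\tilde e}(u,\cdot)=L_e(u,\cdot)$. The edges are \emph{matched} if they are matched at every $u$. Both relations are equivalence relations. A \emph{class} means a class of matched edges.

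\begin{proposition}\label{prop:one}
Fix cells $E_1,\dots,E_t$ with balls $U_1,\dots,U_t$. Write $\xi=u_{1:t-1}$, $u=u_{t-1}$ and $v=u_t$. For each edge $e$ from $E_{t-1}$ to $E_t$, let $a_e(\xi)$ be analytic and either everywhere positive or identically zero. If $\sum_e\delta_ea_e(\xi)L_e(u,v)=0$ identically, then $\sum_{e\in\mathcal C}\delta_ea_e=0$ for every class $\mathcal C$. If moreover some $a_e\ne0$, then $m'=m$.
\end{proposition}

\begin{proof}
\emph{Groups.} Discard the edges with $a_e=0$. Each $\log L_e$ is a finite-rank kernel, since a Gaussian log-density is a quadratic polynomial in its argument. Put $e$ and $\tilde e$ in the same \emph{group} if $\log L_e-\log L_{\tilde e}$ is separable. The terms of a group add up to $re^F$ with finite-rank kernels $r$ and $F$. By Lemma~\ref{lem:exp}(a), each group sums to zero. By positivity, each group contains edges of both models. Matched edges lie in the same group, so it suffices to treat one group.

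\emph{Heads are polynomially related.} Let $e$ be a true edge of the group and $\tilde e$ any edge of the group. Fix $u_0$. For each $u$, the function
\begin{equation}\label{eq:ratio}
\log N_e(u;w)-\log N_e(u_0;w),
\end{equation}
evaluated at $w=g_e(v)$, differs from the corresponding function for $\tilde e$ by a quantity that does not depend on $v$. Let $\mu(u)$ and $\Lambda(u)$ be the mean and precision of $N_e(u)$, and let $\eta=\Lambda\mu$. Up to a constant, \eqref{eq:ratio} equals
\[
(\eta(u)-\eta(u_0))^\top w-\tfrac12w^\top(\Lambda(u)-\Lambda(u_0))w .
\]
By (c2), a linear functional $(a,C)$ that annihilates all the pairs $(\eta(u)-\eta(u_0),\Lambda(u)-\Lambda(u_0))$ has $a=0$. So these pairs span a space that contains $\R^m\times\{0\}$. In other words,
\begin{equation}\label{eq:span}
\text{the functions \eqref{eq:ratio} and the constants span all linear functions of $w$.}
\end{equation}
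Taking linear combinations gives a real polynomial map $q$ of degree at most two with
\begin{equation}\label{eq:q}
g_e=q\circ g_{\tilde e}\quad\text{on }U_t .
\end{equation}

Let $\tilde m$ be the latent dimension of the model of $\tilde e$. The map $q$ is a bijection from $g_{\tilde e}(E_t)\subset\R^{\tilde m}$ to $g_e(E_t)\subset\R^m$, and both sets have positive measure. If $\tilde m<m$, the image of $q$ would be null. If $\tilde m>m$, then off a null set the constant rank theorem would make $q$ locally a projection with fibres of positive dimension. By Fubini's theorem, $q$ could then be injective only on a null set. Hence $\tilde m=m$, and in particular $m'=m$.

The area formula gives $J_e=|\det Dq(g_{\tilde e})|\,J_{\tilde e}$ $\rho$-a.e.\ on $E_t$. After squaring, Lemma~\ref{lem:cells}(3) extends this identity to $U_t$. In particular, $Dq(g_{\tilde e}(v))$ is invertible for every $v\in U_t$.

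\emph{The relation is affine.} Fix $\xi$ and a true edge $e_0$ of the group. By Sard's theorem, $g_{e_0}$ is a submersion at some $v_0$. For each edge $e$ of the group, \eqref{eq:q} expresses $g_{e_0}$ as a polynomial map of $g_e$. Let $\varphi_e$ be the local inverse of this map near $g_e(v_0)$. Its coordinates are Nash functions. Near $v_0$ we have $g_e=\varphi_e\circ g_{e_0}$ and $J_e=|\det D\varphi_e(g_{e_0})|\,J_{e_0}$. Dividing the identity of the group by $J_{e_0}$ gives
\[
\sum_e\delta_ea_e(\xi)\,|\det D\varphi_e(z)|\,N_e\big(u;\varphi_e(z)\big)=0
\]
for all $z$ in a ball around $g_{e_0}(v_0)$. Each term is a Nash function times the exponential of a Nash function. Split the group into \emph{blocks} of terms whose exponents differ by constants. By Lemma~\ref{lem:exp}(b), each block sums to zero, so it contains a true edge $e$.

Let $\tilde e$ lie in the same block. Let $(\mu,\Lambda)$ and $(\tilde\mu,\tilde\Lambda)$ be the two means and precisions at $u$, and write $\|w\|_\Lambda^2=w^\top\Lambda w$. The function $\|g_e-\mu\|_\Lambda^2-\|g_{\tilde e}-\tilde\mu\|_{\tilde\Lambda}^2$ is constant near $v_0$, hence on $U_t$. With $q$ from~\eqref{eq:q}, the polynomial
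\[
\|q(z)-\mu\|_\Lambda^2-\|z-\tilde\mu\|_{\tilde\Lambda}^2
\]
is constant on $g_{\tilde e}(E_t)$, hence on $\R^m$. Its quartic part is $\|q_2(z)\|_\Lambda^2$, where $q_2$ is the quadratic part of $q$. Thus $q_2=0$, so $q\in\Aff$ and $q_\#N_{\tilde e}(u)=N_e(u)$.

All edges of a block are therefore matched at $u$ and have the same function $L_e(u,\cdot)$. So $\sum\delta_ea_e(\xi)=0$ over each block, and hence over each maximal set of edges of the group that are matched at $u$.

\emph{Removing the dependence on $u$.} If two edges are not matched, the set of $u$ at which they are matched is contained in the zero set of a non-zero analytic function. The two relations thus coincide for $u$ in a dense open set. The claim follows by continuity of the $a_e$.
\end{proof}

\subsection{Matching whole trajectories}

A \emph{walk} $\omega$ of either model consists of an admissible path $s$ and arbitrary branches $i_1,\dots,i_T$ of that model. Its edges are $e_t=(i_{t-1},s_t,i_t)$ for $2\le t\le T$. Its weight is $W_\omega=c_s\,\nu_{s_1}(g_{i_1})J_{i_1}>0$, and its sign $\delta_\omega$ is that of its edges.

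\begin{proposition}\label{prop:walk}
Fix cells $E_1,\dots,E_T$, and for each $t\ge2$ a class $\mathcal C_t$ of edges from $E_{t-1}$ to $E_t$. Then
\begin{equation}\label{eq:walk}
\sum_{\omega:\ e_t\in\mathcal C_t\text{ for all }t}\delta_\omega W_\omega=0 .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cells}(1), the density of $y_{1:T}$ on $E_1\times\dots\times E_T$ with respect to $\rho^{\otimes T}$ is
\begin{equation}\label{eq:density}
\sum_{i_{1:T}}p(g_{i_1},\dots,g_{i_T})\prod_{t=1}^TJ_{i_t}=\sum_{\omega\text{ true}}W_\omega\prod_{t=2}^TL_{e_t}.
\end{equation}
The rival gives the same density a.e. Fubini's theorem and Lemma~\ref{lem:cells}(3), applied to one variable at a time, give
\begin{equation}\label{eq:all}
\sum_\omega\delta_\omega W_\omega\prod_{t=2}^TL_{e_t}(u_{t-1},u_t)=0\quad\text{on }U_1\times\dots\times U_T .
\end{equation}
Collect the terms according to $e_T$. Each coefficient is a sum, possibly empty, of positive analytic functions of $u_{1:T-1}$. Proposition~\ref{prop:one} yields \eqref{eq:all} with the last factor removed and the sum restricted to $e_T\in\mathcal C_T$. Repeat this for $t=T-1,\dots,2$.
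\end{proof}

\subsection{Concluding the proof}\label{app:conclude}

We already know that $m'=m$.

\paragraph{Step 1: a map from rival edges to true edges.}
Suppose that two true edges are matched through $\gamma$. Then $\gamma$ carries one branch of $f$ to a branch over the same cell, so it is a partial symmetry. By (c1), the tails and the regimes coincide and $\gamma=\id$. Hence each class contains at most one true edge.

Every edge lies on a walk, and weights are positive. By~\eqref{eq:walk}, each class contains exactly one true edge and at least one rival edge. Let $\Psi$ send each rival edge to the true edge of its class. Then $\Psi$ is onto. Again by~\eqref{eq:walk}, it maps the edge sequences of rival walks onto those of true walks.

Let $n_E$ and $n'_E$ be the numbers of true and rival branches over a cell $E$. Sum~\eqref{eq:walk} over all classes, with $E_1=\dots=E_T=E$. In each model $\sum_{s,i}c_s\nu_{s_1}(g_i)J_i$ is the density of $y_1$ with respect to $\rho$, which is $1$. Hence $n_E^{T-1}=(n'_E)^{T-1}$, so $n_E=n'_E$. Since $\Psi$ is onto, counting the edges between two cells gives $K'\ge K$. If $K'=K$, then $\Psi$ is a bijection.

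We will use the following fact twice. Fix a rival branch $i'$ and a rival regime $k'$. Since $k'$ occurs at some time $t\ge3$, there is a rival edge $e'$ with head $i'$ that, for every $j'$, directly precedes $(i',k',j')$ in some walk. Therefore
\begin{equation}\label{eq:tail}
\text{the tail of }\Psi(i',k',j')\text{ is the head of }\Psi(e'),\text{ for every }j'.
\end{equation}

\paragraph{Step 2: the emission.}
Choose a rival edge $(i',k',j'_0)$ whose image has the regime $k_*$ of (c3), and let $i$ be the tail of this image. Let $j'$ be any rival branch, over any cell. By~\eqref{eq:tail}, $\Psi(i',k',j')=(i,k,j)$ for some $k$ and $j$. Thus there is $h_{j'}\in\Aff$ with
\[
g_{j'}=h_{j'}\circ g_j,\qquad P'_{k'}(\cdot\mid g_{i'})=(h_{j'})_\#P_k(\cdot\mid g_i).
\]
Put $h=h_{j'_0}$ and $\gamma=h_{j'}^{-1}\circ h$. Then $P_k(\cdot\mid z)=\gamma_\#P_{k_*}(\cdot\mid z)$ for all $z$ in the image of the branch $g_i$, which has positive measure. By (c3), $k=k_*$. So $\gamma$ preserves each of these Gaussians, and the functions~\eqref{eq:ratio} are invariant under $\gamma$. By~\eqref{eq:span}, $\gamma=\id$.

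Every rival branch is therefore $h$ composed with a true branch over the same cell. Since $n_E=n'_E$, every true branch occurs in this way. Hence $f'\circ h=f$ a.e.\ on $Z$.

We now replace $(p',f')$ by $(h^{-1}_\#p',f'\circ h)$. This changes neither the classes nor the weights. The two models now have the same branches $g_i$ and the same $J_i$.

\paragraph{Step 3: $\Psi$ moves branches only by symmetries.}
The group $S_f$ acts on the branches over each cell $E$. Indeed, let $\gamma\in S_f$. For $\rho$-a.e.\ $y\in E$, the point $\gamma g_i(y)$ equals $g_j(y)$ for some $j$. By Lemma~\ref{lem:cells}(3), $\gamma\circ g_i=g_j$ for a single $j$, which we denote by $\gamma i$. The action is free, because the image of $g_i$ has positive measure. By Lemma~\ref{lem:sym}, $J_{\gamma i}=J_i$.

Fix a rival pair $(i',k')$. For each $j'$, write $\Psi(i',k',j')=(i,k,j)$ and let $\alpha$ be the matching map:
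\[
g_{j'}=\alpha\circ g_j,\qquad P'_{k'}(\cdot\mid g_{i'})=\alpha_\#P_k(\cdot\mid g_i).
\]
The first equation shows that $\alpha\in G_f$. By (c1), at most one triple $(i,k,\alpha)$ with $\alpha\in G_f$ satisfies the second. So $\alpha=\alpha(i',k')$ does not depend on $j'$. Then $\alpha^{-1}$ carries every branch to a branch over the same cell, so $\alpha\in S_f$. We have shown that
\begin{equation}\label{eq:head}
\text{the head of }\Psi(i',k',j')\text{ is }\alpha(i',k')^{-1}j' .
\end{equation}
Thus $\Psi$ preserves the $S_f$-orbit of the head of each edge. By~\eqref{eq:tail}, it also preserves the orbit of the tail.

\paragraph{Step 4: the averaged priors agree.}
Fix cells $E_1,\dots,E_T$ and an orbit $O_t$ of branches over each $E_t$. Multiply~\eqref{eq:walk} by $\prod_tL_{e_t}$, which depends only on the classes. Sum over all sequences of classes in which the true edge of $\mathcal C_t$ runs from $O_{t-1}$ to $O_t$. By Step 3 and the expansion~\eqref{eq:density},
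\[
\sum_{i_t\in O_t}p(g_{i_1},\dots,g_{i_T})\prod_tJ_{i_t}=\sum_{i_t\in O_t}p'(g_{i_1},\dots,g_{i_T})\prod_tJ_{i_t}.
\]
The action is free and $J$ is constant on orbits. Hence the densities of $\overline p$ and $\overline{p'}$ agree a.e.\ on $Z^T$.

\paragraph{Step 5: models with the fewest regimes.}
Suppose that $K'\le K$ and that the switching graph of $p$ is connected. By Step 1, $\Psi$ is a bijection, and $\Psi^{-1}$ maps edge sequences of true walks to those of rival walks.

Fix a branch $j$. If $l$ is joined to $k$ in the switching graph, then $(i,l,j)$ and $(j,k,r)$ are consecutive in a true walk, for all branches $i$ and $r$. So the head of $\Psi^{-1}(i,l,j)$ equals the tail of $\Psi^{-1}(j,k,r)$. By connectedness, a single branch $\tau(j)$ is the head of every $\Psi^{-1}(\cdot,\cdot,j)$ and the tail of every $\Psi^{-1}(j,\cdot,\cdot)$.

Let $\alpha=\alpha(i',k')$ for one rival pair. By~\eqref{eq:head}, $\tau(j)=\alpha j$ for all $j$. Sum as in Step 4, now over the classes whose true edges follow one given sequence of branches. This gives
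\[
p(z_{1:T})=p'(\alpha z_1,\dots,\alpha z_T)\quad\text{a.e.\ on }Z^T .
\]
For the original rival, this says that $p'$ and $(h\circ\alpha)_\#p$ have the same density a.e.\ on $h(Z)^T$. Also $f'\circ h\circ\alpha=f$ a.e.\ on $Z$.

\paragraph{Step 6: the case $B=\R^n$.}
Now $Z$ has a null complement. Steps 2 and 4 give the ``only if'' part of (i), and Steps 1 and 5 give (iii). Conversely, if $f=f'\circ h$ a.e., then $(p',f')$ is equivalent to $(h^{-1}_\#p',f)$. Averaging a prior over $S_f$ does not change the law of $(f(z_t))_t$. This completes (i), and it gives identifiability when $S_f=\{\id\}$.

Finally, let $S_f\ne\{\id\}$. The law $\overline p$ has the form~\eqref{eq:prior}, with transitions $\alpha_\#P_k(\cdot\mid\beta z)$ for $\alpha,\beta\in S_f$. Each of these occurs at some time $t\ge3$, and $(\overline p,f)$ is equivalent to $(p,f)$.

Let $K_T$ be the number of regimes of $p$ that can occur at time $T$. Under any $h_\#p$, the conditional law of $z_T$ given the past is a mixture of at most $K_T$ Gaussians. Under $\overline p$ it is a mixture of $|S_f|^2K_T$ Gaussians with positive weights, and by (c1) these are distinct for a.e.\ past. Distinct Gaussians are linearly independent \citep{yakowitz1968}. So $\overline p\ne h_\#p$ for every $h$, which completes (ii). \qed

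\section{Proofs for Section~\ref{sec:ext}}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:local}}

Steps 1--5 of Appendix~\ref{app:conclude} apply. The densities compared in Steps 4 and 5 are now analytic on $\R^{mT}$. They agree on a set of positive measure, so they agree everywhere. \qed

\paragraph{Remark.}
Suppose that $f$ and $f'$ are piecewise linear and that $f$ is injective on $Z$. Choose the cells so that each branch stays in one linear piece. Each branch is then the restriction of an affine bijection from the affine hull of its cell to the latent space. So \eqref{eq:q} holds with $q$ affine, without (c2). Now shrink $B$ to one cell. The group $G_f$ is trivial, and (c1) follows from (a1)--(a2). By Step 1 each model has a single branch, so Step 2 needs neither (c2) nor (c3). Steps 3 and 4 and analyticity give $p'=h_\#p$. For $T\ge3$, Theorem~3.5(i) of \citet{br2024} is thus the one-branch case of the argument.

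\subsection{Proof of Corollary~\ref{cor:net}}

Networks are definable in the real exponential field, which is o-minimal \citep{wilkie1996}. We use the following facts \citep[Chapter~4]{vdd1998}. For a definable map on $\R^m$, the set of values with an infinite fibre is definable and has dimension at most $m-1$. A definable map with finite fibres preserves dimension. A definable set of dimension less than $m$ in $\R^m$ is null, and a discrete definable set is finite.

Let $Y$ and $Y'$ be the sets of values with an infinite fibre under $f$ and $f'$. Both have dimension less than $m$, since $m'\le m$. Let $O$ be an open ball on which $f$ is injective; one exists because $f$ is $C^1$ on a dense open set and has rank $m$ on an open set. Then $O\cap f^{-1}(Y)$ is null, so $Z=\R^m\setminus f^{-1}(Y)$ has positive measure. Since $f$ has finite fibres on $Z$, the set $Z\cap f^{-1}(Y')$ is null.

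Put $B=\R^n\setminus(Y\cup Y')$. Then $f^{-1}(B)$ is $Z$ minus a null set. By equivalence, $f'^{-1}(B)$ also has positive measure. Both emissions are finite-to-one over $B$, and Theorem~\ref{thm:local} applies. \qed

\subsection{Proof of Theorem~\ref{thm:rec}}

In Lemma~\ref{lem:cells}, add to $\Phi$ the logarithms of the non-zero switching probabilities, composed with the branches. The weight $W_\omega$ becomes a product of positive analytic functions, each of one variable $u_t$ with $t<T$. Equation~\eqref{eq:all} still holds, and so does its analogue for the law of $y_{1:t}$, for each $t$.

In that analogue the coefficient of $L_{e_t}$ does not depend on $u_t$. Proposition~\ref{prop:one} therefore shows that $m'=m$ and that every rival edge is matched with a true edge. If $\log L_e-\log L_{\tilde e}$ is separable for two true edges, their cross-ratios agree on a set of positive measure, so $e=\tilde e$ by (c4). Write $L_{\mathcal C}$ for the common function $L_e$ of a class. It follows that $\log L_{\mathcal C}-\log L_{\tilde{\mathcal C}}$ is not separable for distinct classes between the same cells.

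Let $D_{\mathcal C_{2:T}}$ be the left side of~\eqref{eq:walk}. It is a finite sum of products of analytic functions of single variables $u_t$, and~\eqref{eq:all} reads
\[
\sum_{\mathcal C_{2:T}}D_{\mathcal C_{2:T}}\prod_{t=2}^TL_{\mathcal C_t}(u_{t-1},u_t)=0 .
\]
For $t=T,T-1,\dots,2$ in turn, freeze $u_{t+1:T}$ and apply Lemma~\ref{lem:exp}(a) with $\xi=u_{1:t-1}$ and $v=u_t$. At each stage the coefficient of $L_{\mathcal C_t}$ is a finite-rank kernel, so it vanishes. This proves~\eqref{eq:walk}.

Appendix~\ref{app:conclude} now applies unchanged. The branch count in Step 1 uses only that the switching probabilities sum to one, and in Step 6 the law $\overline p$ is again a recurrent prior. The genericity of (c4) is proved in Appendix~\ref{app:generic}. \qed

\section{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

Let $\theta$ be the vector of coefficients. For each condition we show that, at a.e.\ tuple of latent points, a suitable bad event holds only for a null set of $\theta$. By Fubini's theorem, for a.e.\ $\theta$ the bad event then holds only for a null set of tuples. The events are Borel by the Lusin--Novikov theorem. Recall that polynomial maps of degree at most $r-1$ take arbitrary values at $r$ distinct points, and that affine maps do so at $m+1$ affinely independent points.

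\emph{(c1).} Fix $z\in Z$. By Lemma~\ref{lem:sym}, there are countably many choices of $k$, $l$, $\tilde z\sim z$ and $\gamma\in G_f$. If $(l,\tilde z)\ne(k,z)$, then $\theta\mapsto(m_k(z),m_l(\tilde z))$ is affine and onto $\R^{2m}$. So $m_l(\tilde z)=\gamma(m_k(z))$ only for a null set of $\theta$. If $(l,\tilde z)=(k,z)$ and $\gamma\ne\id$, this equation puts $m_k(z)$ in the fixed set of $\gamma$, which again happens only for a null set of $\theta$.

\emph{(c2).} Take $r=m+1$ affinely independent points if the covariances are constant, and $r=1+m(m+3)/2$ distinct points otherwise. Evaluate functions at these points to obtain vectors in $\R^r$. The constant function and the entries of $\Lambda_k$ span a subspace of dimension at most $r-m$, which does not depend on $\theta$. The $m$ coordinates of $\Lambda_km_k$ give an $m$-tuple of vectors that is an affine surjective function of $\theta$. For a.e.\ $\theta$ these vectors are linearly independent modulo the subspace. So, for a.e.\ $\theta$, every set of positive measure contains $r$ points with this property, which forces $a=0$.

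\emph{(c3).} Take $k_*=1$, $l\ne1$ and $z_1\ne z_2$. If $P_l(\cdot\mid z)=\gamma_\#P_1(\cdot\mid z)$ at both points with the same $\gamma$, then
\[
\|m_l(z_1)-m_l(z_2)\|_{\Lambda_l(z_1)}=\|m_1(z_1)-m_1(z_2)\|_{\Lambda_1(z_1)} .
\]
This equation does not involve $\gamma$, and it holds only for a null set of $\theta$. For a.e.\ $\theta$ it therefore fails at a.e.\ pair. Hence no $\gamma$ satisfies the relation on a set of positive measure.

\emph{(c4), under the hypotheses of Theorem~\ref{thm:rec}.} For constant covariances,
\[
\log X_k(z_{1:4})=(z_3-z_4)^\top\Lambda_k\big(m_k(z_1)-m_k(z_2)\big).
\]
For a.e.\ $z_{1:4}\in Z^4$ we have $f(z_1)\ne f(z_2)$ and $z_3\ne z_4$. We also have $\tilde z_3-\tilde z_4\ne z_3-z_4$ whenever $\tilde z_3\sim z_3$, $\tilde z_4\sim z_4$ and $(\tilde z_3,\tilde z_4)\ne(z_3,z_4)$. Indeed, equality would give $f(z_3+b)=f(z_3)$ with $b=\tilde z_4-z_4\ne0$. For fixed $z_4$ there are finitely many such $b$, and none of these translations is a partial symmetry.

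Fix such a tuple and $(l,\tilde z_{1:4})\ne(k,z_{1:4})$. The difference $\log X_k(z_{1:4})-\log X_l(\tilde z_{1:4})$ is affine in $\theta$, and we claim that it is not constant. This is clear if $l\ne k$. If $l=k$ and $\tilde z_a\ne z_a$ for some $a\in\{1,2\}$, then the value $\pi_k(z_a)$ appears exactly once, with a non-zero coefficient. In the remaining case, the coefficient of $\pi_k(z_1)$ is $\Lambda_k\big((z_3-z_4)-(\tilde z_3-\tilde z_4)\big)\ne0$. Since $d\ge3$, the values of $\pi_k$ at up to four distinct points can be varied freely, and the claim follows. So the difference vanishes only for a null set of $\theta$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:examples}

Each example satisfies all hypotheses of Theorem~\ref{thm:main} except the one named.

\paragraph{Without (c1).}
Let $\nu$ and $\nu'$ be the densities of $\N(0,1)$ and $\N(1,4)$, and let $f(z)=\int_{-\infty}^z(\nu-\nu')$. This map has exactly two critical points, so it is at most three-to-one. It is not invariant under a reflection, since the number of critical points would then be odd. Hence $S_f=\{\id\}$. As $f$ tends to $0$ at $\pm\infty$, we have $\int\varphi(f)(\nu-\nu')=0$ for every continuous $\varphi$. That is, $f_\#\nu=f_\#\nu'$.

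Take one regime, $P(\cdot\mid z)=\N(f(z),1)$, so that (c2) and (c3) hold. The later states depend on $z_1$ only through $f(z_1)$. The initial laws $\nu$ and $\nu'$ therefore give equivalent models with the same emission and different priors. This contradicts (i).

\paragraph{Without (c2).}
Let $m=2$ and $f=\id$, and let the $z_t$ be i.i.d.\ standard Gaussian. Then (c1) and (c3) hold. Let $f'$ rotate $z$ through the angle $\|z\|^2$. This diffeomorphism preserves the standard Gaussian and is not affine. So $(p,f')$ is equivalent to $(p,f)$, contrary to (i).

\paragraph{Without (c3).}
Let $f(z)=\max(z,-2z)$ and $f'(z)=\max(z,-3z)$. Comparing slopes shows that $f\ne f'\circ h$ for every affine $h$. Let $(w_t)$ be a random walk with standard Gaussian start and increments. Let $p$ be the law of $(a_tw_t)_t$ and $p'$ the law of $(a'_tw_t)_t$. Here the $a_t$ are uniform on $\{1,-3\}$ and the $a'_t$ are uniform on $\{1,-2\}$, independently of each other and of the walk.

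Given the walk, both $f(a_tw_t)$ and $f'(a'_tw_t)$ are uniform on $\{w_t,6w_t\}$ if $w_t>0$, and on $\{-2w_t,-3w_t\}$ if $w_t<0$, independently over $t$. The two models are therefore equivalent, contrary to (i).

The prior $p$ has the four regimes $\N(az/b,a^2)$ with $a,b\in\{1,-3\}$, so (c2) holds. The group $G_f$ consists of the multiplications by $(-2)^r$, $r\in\mathbb Z$. In (c1), equality of variances gives $\tilde a^2=4^ra^2$, so $r=0$ and $\tilde a=a$. For $z\ne0$, equality of means gives $\tilde z/z=\tilde b/b$. The left side lies in $\{1,-2,-\frac12\}$ and the right side in $\{1,-3,-\frac13\}$, so both equal $1$. Thus (c1) holds.

\paragraph{With $T=2$.}
Let the initial law be a Gaussian mixture on $\R$ that is not symmetric about any point, with distribution function $F$. Then $\sigma=F^{-1}\circ(1-F)$ is an analytic involution that preserves this law and is not affine. The fibres of $f=F(1-F)$ are the sets $\{z,\sigma(z)\}$, so $G_f=\{\id\}$.

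The transition $P(\cdot\mid z)=\N(z,1)$ satisfies (c1)--(c3). Let $p'$ have the same initial law and the transition $P'(\cdot\mid z)=\N(\sigma(z),1)$. If $(z_1,z_2)$ has law $p'$, then $(\sigma(z_1),z_2)$ has law $p$. Since $f\circ\sigma=f$, the models $(p,f)$ and $(p',f)$ are equivalent. But $p'\ne p$ and $S_f=\{\id\}$, contrary to (i). \qed

\end{document}
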